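# Asymptotic Fair Division of Chores: A Sharp Threshold for Online Envy-Freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An envy-free allocation of indivisible chores need not exist, but one is likely to exist when the disutilities are random and the chores are numerous enough. Manurangsi and Suksompong showed that $m\ge 2n$ chores suffice for $n$ agents, and asked whether the factor $2$ can be improved. We answer this question for online algorithms, which know $m$ but must assign each chore when it arrives. For additive disutilities drawn independently from a density on $[0,1]$ that is bounded above and away from zero, we establish a sharp threshold at
$$m=2n-(1+o(1))\,\frac{n}{\log n}.$$
Above it, an efficient online algorithm outputs an envy-free allocation with high probability. Below it, every online algorithm fails with high probability. The impossibility holds for every non-atomic distribution, and the factor $2$ remains optimal even if $o(n)$ chores may be kept waiting at any time.

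## 1 Introduction

Unpleasant tasks, from night shifts to repair requests, often have to be shared among people who disagree about how burdensome each task is. A basic fairness requirement is *envy-freeness*: no agent should prefer the tasks of another agent to her own. Since this requirement cannot always be met with indivisible items, Dickerson et al. [2014] proposed to study how many random items make it likely to be satisfiable.

Suppose that there are $n$ agents and $m$ items, with values drawn independently from a density bounded above and away from zero. For goods, $m\ge 2n$ suffices when $n$ divides $m$, whereas $\Theta(n\log n/\log\log n)$ goods are needed in general [Manurangsi and Suksompong, 2020, 2021]. For chores, Manurangsi and Suksompong [2025] proved that $m\ge 2n$ suffices regardless of divisibility, and that envy-free allocations are unlikely to exist when $m\le 1.125n$. They left open whether the factor $2$ can be lowered.

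Their algorithm computes matchings over the whole instance. In many applications, however, chores arrive one by one and must be assigned at once. Work on this *online* setting has largely examined how envy grows with the number of items [Benadè et al., 2018; Halpern et al., 2025]. To our knowledge, the existing online guarantees of exact envy-freeness require $m=\Omega(n\log n)$. They come from rules such as giving each item to the agent who likes it best [Dickerson et al., 2014; Manurangsi and Suksompong, 2025; Kale et al., 2025]. In this paper, we determine how many chores an online algorithm needs, including the second-order term.

### 1.1 Our Contributions

We use the model of Manurangsi and Suksompong [2025]. Disutilities are additive, and each agent's disutility for each chore is an independent sample from a non-atomic distribution $\mathcal D$ on $[0,1]$. The distribution is *PDF-bounded* if its density on $[0,1]$ lies between two positive constants. An online algorithm knows $n$ and $m$, and only its final allocation has to be envy-free. Section 2 gives the details.

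We first show that the bound $m\ge 2n$ can be attained, and even improved, online.

**Theorem 1.1.** *Let $\mathcal D$ be PDF-bounded and let $\epsilon\in(0,1)$ be a constant. If $m\ge 2n-(1-\epsilon)n/\log n$, then a deterministic polynomial-time online algorithm outputs an envy-free allocation with high probability.*

Our lower bound matches this guarantee and does not need PDF-boundedness.

**Theorem 1.2.** *Let $\mathcal D$ be non-atomic and let $\epsilon>0$ be a constant. If $m\le 2n-(1+\epsilon)n/\log n$, then for every online algorithm, with high probability, the output is not envy-free.*

Thus the factor $2$ is optimal online. Moreover, the second-order term is the same for all PDF-bounded distributions.

The impossibility survives a considerable relaxation of the model. Following Amanatidis et al. [2026], we may give the algorithm a *buffer* in which chores wait before being assigned.

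**Theorem 1.3.** *For every constant $\epsilon>0$, there is a constant $C$ with the following property. Let $\mathcal D$ be non-atomic, let $(1+\epsilon)n/\log n\le k=o(n)$, and let $m\le 2n-k$. Then for every online algorithm with a buffer of size at most $n(k/n)^C$, with high probability, the output is not envy-free.*

Theorem 1.2 is a special case. For a buffer of size $h=o(n)$, we may take $\epsilon=1$ and $k=\max\{2n/\log n,\;n(h/n)^{1/C}\}$. Hence no algorithm with a sublinear buffer can replace $2$ by a smaller constant. The optimal constant for unrestricted offline algorithms is not determined by our results.

### 1.2 Overview of Proofs

An envy-free allocation of $2n-k$ chores has at least $k$ singleton bundles. An agent can take a new chore only if she likes it at least as much as all of these singletons. For a fixed set of $k$ singletons, the probability that nobody can take the chore is about $e^{-n/k}$. This crosses $1/n$ at $k=n/\log n$.

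Two obstacles stand between this calculation and the impossibility **(Theorem 1.3)**. The algorithm chooses the singletons adaptively. It can also eliminate an envied singleton by giving its owner a later chore, which may set off a chain of further eliminations. We show that the last few chores can eliminate only a small fraction of the singletons, however these were chosen. We then use a symmetry argument in the spirit of the sampling lemma of Gärtner and Welzl [2001].

The algorithm **(Theorem 1.1)** reserves a pool of singletons and tries to give two low-disutility chores to every other agent. Some agents will not see suitable chores in time. They must accept worse chores, so the singletons that they would envy must be eliminated, and the owners of those singletons may be unlucky in turn.

We prepare for these chains in advance. Around each singleton that must be eliminated, we try to eliminate all singletons within some radius. If the surviving ones do not enclose the problem in a small component, we enlarge the radius. The probability of having to continue falls faster than the neighborhoods grow, so few singletons are lost. The analysis counts well-separated witnesses of failure, a technique from the algorithmic local lemma [Beck, 1991; Alon, 1991].

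## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M=\{1,\dots,m\}$ the chores, where $n,m\ge2$. The disutilities $d_i(j)$ are independent samples from $\mathcal D$, and $d_i(S)=\sum_{j\in S}d_i(j)$. With probability $1$, they are positive and distinct. An allocation is a partition $(A_1,\dots,A_n)$ of $M$. It is *envy-free* if $d_i(A_i)\le d_i(A_{i'})$ for all $i,i'\in N$. We write
$$b_i(S)=\min_{j\in S}d_i(j),\qquad b_i(\emptyset)=\infty.$$

The chores arrive in order, and $d_1(j),\dots,d_n(j)$ are revealed when chore $j$ arrives. An *online algorithm* assigns each chore irrevocably before the next one arrives. With a *buffer of size $h$*, it may leave up to $h$ revealed chores unassigned, provided that it assigns them all in the end. Our lower bounds allow randomization, knowledge of $\mathcal D$, and unlimited computation.

Let $F$ be the cumulative distribution function of $\mathcal D$. When $\mathcal D$ is PDF-bounded, let its density lie in $[\alpha,\beta]$, where $\alpha>0$. In that case, for $X\sim\mathcal D$, $x\in[0,1]$, and $y<1$,
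$$F(x)\ge\alpha x\qquad\text{and}\qquad \Pr[X\le x\mid X>y]\le F(x)\le\beta x. \tag{1}$$

Logarithms are natural. "With high probability" means with probability tending to $1$ as $n\to\infty$, and we assume throughout that $n$ is sufficiently large. Implicit constants may depend on $\epsilon,\alpha,\beta$.

### 2.1 Concentration Inequalities

We use two standard tail bounds.

**Lemma 2.1** (Chernoff bound). *Let $X$ be a sum of independent random variables in $[0,1]$. For $\delta\in[0,1]$ and $a>0$,*
$$\Pr[X\le(1-\delta)\mathbb E[X]]\le e^{-\delta^2\mathbb E[X]/2}\qquad\text{and}\qquad\Pr[X\ge a]\le(e\,\mathbb E[X]/a)^a.$$

**Lemma 2.2.** *Let $X$ be a sum of $r$ independent exponential random variables with mean $1$. For $\delta,a>0$,*
$$\Pr[X\ge(1+\delta)r]\le\big((1+\delta)e^{-\delta}\big)^r\qquad\text{and}\qquad\Pr[X\ge a]\le2^re^{-a/2}.$$

### 2.2 The Cost-Minimizing Algorithm

When there are many chores, a known online rule suffices.

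**Theorem 2.3** (Manurangsi and Suksompong [2025], Theorem 3.3 and its proof). *For every PDF-bounded $\mathcal D$, there is a constant $c$ such that if $m\ge cn\log n$, then giving each chore to the agent with the least disutility for it yields an envy-free allocation with high probability.*

## 3 Impossibility

In this section, we prove Theorem 1.3, and hence Theorem 1.2. No bundle in an envy-free allocation is empty, so we may assume that $m\ge n$.

Fix $\delta\in(0,1/8]$ such that $1/\delta$ is an integer and
$$\frac{1+2\delta}{(1+\epsilon)(1-\delta)(1-4\delta)}\le1-2\delta. \tag{2}$$
Let $C=2+3/\delta$, and set
$$s=\lceil(1-\delta)k\rceil,\quad s'=\lceil(1-4\delta)s\rceil,\quad q=\lceil n^{1-\delta}\rceil,\quad R=q+\lfloor n(k/n)^C\rfloor.$$
Put $\rho=n/s$. Since $\rho\to\infty$ and $\rho=O(\log n)$, we have $R=O(n\rho^{-C})=o(s)$.

For a nonempty set $S$ of chores, let $X_i(S)=-\log(1-F(b_i(S)))$. We begin with two properties that hold for all sets of chores at once, and therefore for any set chosen by the algorithm.

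**Lemma 3.1.** *With high probability, the following hold for every $S\subseteq M$ of size $s'$.*

*(a) For every $J\subseteq M\setminus S$ with $|J|\le R$, fewer than $\delta s$ agents satisfy $b_i(J)\le b_i(S)$.*

*(b) We have $\sum_{i\in N}X_i(S)\le(1+\delta)n/s'$. Moreover, $\sum_{i\in I}X_i(S)\le\delta^2n/s'$ for every $I\subseteq N$ with $|I|\le s$.*

*Proof.* For fixed $S$ and $J$, the agents satisfy $b_i(J)\le b_i(S)$ independently, each with probability $|J|/(|J|+s')\le2R/s$. By Lemma 2.1, at least $\delta s$ of them do so with probability at most
$$\left(\frac{2enR}{\delta s^2}\right)^{\delta s}=\big(O(\rho^{2-C})\big)^{\delta s}=\big(O(\rho^{-3})\big)^s.$$
There are at most $(2e\rho)^{2s}$ pairs $(S,J)$, so the union bound gives (a).

For fixed $S$, the variables $s'X_i(S)$ are independent exponentials with mean $1$, because $F$ is continuous. By Lemma 2.2, each inequality in (b) fails with probability $e^{-\Omega(n)}$. As $s=o(n)$, there are only $e^{o(n)}$ choices of $S$ and $I$. ∎

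Pause the algorithm just before the last $q$ chores arrive. Let $J_0$ be the contents of its buffer, and let $J^*$ consist of $J_0$ and the last $q$ chores. Then $|J^*|\le R$.

As observed by Manurangsi and Suksompong [2025], an envy-free allocation has at least $2n-m\ge k$ singleton bundles. The algorithm therefore cannot succeed unless at least $k-R\ge s$ agents hold exactly one chore at the pause. Suppose that this is the case, and let $V$ consist of the first $s$ such agents. For $U\subseteq V$, let $g(U)$ be the set of chores held by $U$ at the pause.

Partition $V$ into groups $V_1,\dots,V_{1/\delta}$ of size at most $\lceil\delta s\rceil$. Let $a(i)$ be the index of the group containing $i$, and let $a(i)=1$ for $i\notin V$.

**Definition 3.2.** Let $J$ be a set of chores disjoint from $g(V)$. A set $T\subseteq V$ is *$(a,J)$-supported* if
$$b_i(J)\le b_i(g(V\setminus T))\quad\text{for all }i\in T\setminus V_a.$$
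Let $T_a(J)$ be the union of all $(a,J)$-supported sets of size at most $R$. A chore $j$ is *placeable given $J$* if some agent $i$ satisfies
$$d_i(j)\le b_i\big(g(V\setminus T_{a(i)}(J))\big).$$

A union of $(a,J)$-supported sets is $(a,J)$-supported. Also, enlarging $J$ can only enlarge $T_a(J)$, so it preserves placeability.

**Lemma 3.3.** *If the final allocation is envy-free, then every $j\in J^*$ is placeable given $J^*\setminus\{j\}$.*

*Proof.* Let $T$ be the set of agents in $V$ who receive a chore from $J^*$, so $|T|\le R$. The chores in $g(V\setminus T)$ remain singletons. Thus every agent $i$ has disutility at most $b_i(g(V\setminus T))$ for each of her own chores.

Let $i$ be the recipient of $j$. Every member of $T\setminus V_{a(i)}$ differs from $i$, and so receives a chore from $J^*\setminus\{j\}$. Hence $T$ is $(a(i),J^*\setminus\{j\})$-supported, and $T\subseteq T_{a(i)}(J^*\setminus\{j\})$. The claim now follows from $d_i(j)\le b_i(g(V\setminus T))$. ∎

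Next, introduce an imaginary chore $j^*$ whose disutilities are drawn from $\mathcal D$ independently of everything else.

**Lemma 3.4.** *Fix an instance satisfying Lemma 3.1 and a run in which $V$ is defined. With probability at least $n^{-1+2\delta}$, the chore $j^*$ is not placeable given $J^*$.*

*Proof.* We first show that $|T_a(J^*)|\le3\delta s$ for every $a$. Otherwise, by adding supported sets one at a time, we obtain an $(a,J^*)$-supported set $T$ with
$$3\delta s<|T|\le3\delta s+R\le4\delta s.$$
Choose $S\subseteq g(V\setminus T)$ of size $s'$. Every $i\in T\setminus V_a$ satisfies $b_i(J^*)\le b_i(S)$, and there are at least $\delta s$ such agents. This contradicts Lemma 3.1(a).

We can therefore choose $S_a\subseteq g(V\setminus T_a(J^*))$ of size $s'$ for each $a$. The chore $j^*$ is not placeable if $d_i(j^*)>b_i(S_{a(i)})$ for all $i$. This happens with probability $\exp(-\sum_iX_i(S_{a(i)}))$. By Lemma 3.1(b) and (2),
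$$\sum_{i\in N}X_i(S_{a(i)})\le\sum_{i\in N}X_i(S_1)+\sum_a\sum_{i\in V_a}X_i(S_a)\le\frac{(1+2\delta)n}{s'}\le(1-2\delta)\log n.\qquad∎$$

We now combine the three lemmas.

*Proof of Theorem 1.3.* Let $Y$ consist of $j^*$ and the last $q$ chores. For $j\in Y$, let $\mathcal E_j$ be the event that

- $j$ is not placeable given $(J_0\cup Y)\setminus\{j\}$, and
- every $j'\in Y\setminus\{j\}$ is placeable given $(J_0\cup Y)\setminus\{j,j'\}$.

These events are disjoint. Indeed, under $\mathcal E_j$, each $j'\ne j$ is also placeable given the larger set $(J_0\cup Y)\setminus\{j'\}$, so $\mathcal E_{j'}$ fails. Conditioned on the run up to the pause, the chores in $Y$ are independent and identically distributed. The events are therefore equally likely, and $\Pr[\mathcal E_{j^*}]\le1/(q+1)$.

Let $p$ be the probability that the algorithm succeeds and the instance satisfies Lemma 3.1. Lemmas 3.3 and 3.4 give $\Pr[\mathcal E_{j^*}]\ge p\cdot n^{-1+2\delta}$. Hence $p\le n^{-\delta}$, and the algorithm succeeds with probability $o(1)$. ∎

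## 4 A Matching Online Algorithm

In this section, we prove Theorem 1.1. The parameters of Section 3 are no longer in use. Let
$$\lambda=\log\log n,\qquad\zeta=\frac{\log^{3/2}n}{n},\qquad\theta=\frac{\log^5n}{n},\qquad\Delta=\log^7n.$$
By Theorem 2.3, we may assume that $m\le\lambda n\log n$.

### 4.1 Rounds

A chore $j$ is *cheap* for agent $i$ if $d_i(j)\le\theta$. It is *irregular* if there are an earlier chore $j'$ and two agents for whom both $j$ and $j'$ are cheap. Otherwise it is *regular*. The scarcity of such pairs of chores is also exploited by Manurangsi and Suksompong [2025].

**Lemma 4.1.** *With high probability, the following hold among the first $\lfloor\lambda n\log n\rfloor$ chores.*

*(a) Every agent has at most $\Delta$ cheap chores, and every chore is cheap for at most $\Delta$ agents.*

*(b) Every agent has at most $\log^3n$ chores of disutility at most $\zeta$.*

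*(c) At most $\log^{21}n$ of the first $3n$ chores are irregular.*

*Proof.* Parts (a) and (b) follow from (1), Lemma 2.1, and the union bound. The expected count in (c) is at most $n^2(3n)^2(\beta\theta)^4=O(\log^{20}n)$, so Markov's inequality applies. ∎

Our algorithms *abort* as soon as the revealed chores violate (a). After an abort, the remaining chores are assigned arbitrarily, and all counts below refer to the run up to the abort. For the analysis, we let the algorithms draw further chores if the $m$ real ones run out. We will see that with high probability this is unnecessary.

Some chores will be declared *surplus* and assigned by a separate rule. An agent is *finished* once she holds two non-surplus chores, after which she receives no further non-surplus chore.

A *round* has a set of unfinished *participants*, a *threshold* $t\le\theta$, and a *length* $T$. It may also have *backup* agents, with their own threshold. It handles each arriving chore $j$ as follows.

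1. If $j$ is irregular, it is surplus.
2. Otherwise, if some participant $i$ who has not yet been served in this round has $d_i(j)\le t$, then one such participant is *served*, that is, she receives $j$.
3. Otherwise, $j$ is *passed*. It goes to an unfinished backup agent whose disutility for it is at most the backup threshold. If there is no such agent, it is surplus.

The round ends after $\lceil T\rceil$ passes. A participant *fails* if the round reaches its end without serving her. The threshold and length of each round are fixed in advance, while the participants may depend on the past. Whenever a participant is also a backup agent, the backup threshold will be at most $t$, so a waiting participant never receives a passed chore.

The next lemma lets us multiply failure probabilities, even though the participants compete for chores.

**Lemma 4.2.** *Give each pair consisting of an agent and a round the weight $e^{-\alpha tT/2}$, where $t$ and $T$ are the threshold and length of the round. For any fixed set of pairs, and conditioned on any history preceding their rounds, the probability that all of them are failures is at most the product of their weights.*

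*Proof.* By successive conditioning, it suffices to consider a set $Q$ of participants in a single round. Let $x=(1-F(t))^{|Q|}$. Consider an arrival before any member of $Q$ has been served, and condition on the past. Let $\mathcal A$ be the event that no waiting participant outside $Q$ has disutility at most $t$ for the new chore. The chore is passed with probability at most $x\Pr[\mathcal A]$.

Condition further on $\mathcal A$ and on $i$ being the first member of $Q$ with disutility at most $t$. By (1), the other agents find the chore cheap independently, each with probability at most $\beta\theta$. Every agent shares an earlier cheap chore with at most $\Delta^2$ agents. Thus the chore is irregular with probability at most
$$\Delta^2\beta\theta+n\Delta^2(\beta\theta)^2\le\tfrac12.$$
It follows that a member of $Q$ is served with probability at least $(1-x)\Pr[\mathcal A]/2$.

Let $y=2x/(1+x)$, so that $x(1/y-1)=(1-x)/2$. Consider the process that equals $y^{-(\text{number of passes})}$ until a member of $Q$ is served, and equals $0$ afterwards. The two bounds show that it is a supermartingale. Hence all of $Q$ fails with probability at most $y^T\le x^{T/2}\le e^{-\alpha tT|Q|/2}$. ∎

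With high probability, our algorithms assign every surplus chore at disutility at most $\zeta$, and every other chore at disutility at most $\log^4n/n$. The second non-surplus chore of an agent is always assigned in a round, and so it is regular. These facts have the following consequence.

**Lemma 4.3.** *Under these conditions and Lemma 4.1(b), every agent has disutility less than $\theta$ for her own bundle, and nobody envies a finished agent.*

*Proof.* An agent's disutility is at most $\zeta\log^3n+2\log^4n/n<\theta$. The two non-surplus chores of a finished agent are cheap for her, and the later one is regular. Hence no other agent finds both of them cheap. ∎

This already settles the range $2n+n/\log n\le m\le\lambda n\log n$. Run two rounds in which all agents participate, with threshold $\log^4n/n$, length $n/\log^2n$, and no backup. Declare all later chores surplus, and give each surplus chore to the agent with the least disutility for it. With high probability, that disutility is always at most $\zeta$, and nobody fails by Lemma 4.2. By Lemma 4.1(c), the rounds use at most $2n+O(n/\log^2n)\le m$ chores. All agents are then finished, and Lemma 4.3 gives envy-freeness.

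For the rest of the section, assume that
$$2n-(1-\epsilon)\frac n{\log n}\le m\le2n+\frac n{\log n}.$$

### 4.2 Reserving Singletons

Set
$$K=\lambda^{0.9},\qquad L=\lceil\lambda^{0.3}\rceil,\qquad H=\lceil2\lambda^{0.7}\rceil,\qquad s=\left\lfloor\Big(1-\frac\epsilon2\Big)\frac n{\log n}\right\rfloor.$$
For $0\le\ell\le L$, set
$$s_\ell=2^{L-\ell}s,\qquad t_\ell=K/s_\ell,\qquad u_\ell=\lambda^4/s_\ell,$$
and let $\kappa=1/(\lambda s_0)$. We will often use that $s=ne^{-\lambda+O(1)}$, and that each of $\log\lambda,\ L,\ \sqrt\lambda,\ H,\ K,\ \lambda$ is of smaller order than the next. In particular, $\lambda^2/n\le\kappa/3\le t_0$.

**Phase 1.** Give each of the first $\lfloor n/2\rfloor$ chores to the empty-handed agent with the least disutility for it. If agent $i$ receives a chore, denote it by $g_i$ and let $c_i=d_i(g_i)$. Otherwise, let $c_i=0$. Then compute the sets described in the following lemma.

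**Lemma 4.4.** *With high probability, every $c_i$ is at most $\zeta$, and at most $ne^{-\Omega(\lambda^2)}$ agents have $c_i>\lambda^2/n$. Moreover, we can compute in polynomial time sets $W=W_0\supseteq\dots\supseteq W_L$ of agents holding a chore, and a partition $N\setminus W=N_1\cup N_2\cup N_3$, that with high probability satisfy the following.*

*(a) We have $s_\ell-o(s)\le|W_\ell|\le s_\ell$. Also, $c_w\le t_0$ for $w\in W$, and $d_v(g_w)>8t_\ell$ for distinct $v,w\in W_\ell$.*

*(b) Let $G_\ell$ be the digraph on $W$ with an arc $v\to w$ whenever $v\ne w$ and $d_v(g_w)\le2u_\ell$. Counting neighbors in both directions, every vertex has at most $\lambda^5$ $G_\ell$-neighbors in $W_\ell$, and at most $2^L\lambda^5$ $G_L$-neighbors in $W$. The graph $G_L$ has no directed cycle with at most $\lambda$ vertices.*

*(c) We have $|N_2|=n-o(n)$ and $|N_3|=\lceil\lambda^4s_0\rceil$, and the agents in $N_3$ are empty-handed. For every $w\in W$, the disutility $d_i(g_w)$ exceeds $c_i+K/n$ if $i\in N_1$, exceeds $\kappa$ if $i\in N_2$, and exceeds $2t_0$ if $i\in N_3$.*

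*(d) At most $\lambda^7s_0$ pairs $(i,w)$ with $w\in W$ satisfy either $i\in N_1$ and $d_i(g_w)\le2\lambda^2/n$, or $i\in N_3$ and $d_i(g_w)\le2\lambda^2/s_0$.*

*Proof.* Each chore is assigned at disutility greater than $x$ with probability at most $e^{-\alpha xn/2}$. This gives the first two assertions. It also gives $\mathbb E[\sum_ic_i]\le1/\alpha$, so $\sum_ic_i\le K$ with high probability.

Condition on the recipients and the values $c_i$. The entries $d_i(g_w)$ with $i\ne w$ are independent, and each has distribution $\mathcal D$ conditioned to exceed some number. Call a family of entries with these two properties *unexposed*. Inequality (1) applies to unexposed entries. They remain unexposed if we condition on further lower bounds on them.

*Candidates.* Call an agent $w$ who holds a chore a *candidate* if $c_w\le\lambda^2/n$ and $d_i(g_w)>c_i+K/n$ for all $i\ne w$. The latter condition holds independently for different $w$, with probability at least
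$$\prod_i\big(1-\beta(c_i+K/n)\big)=e^{-O(K)}.$$
Thus, with high probability, there are at least $ne^{-O(K)}$ candidates. Condition on the set of candidates. The entries for their chores remain unexposed.

*Selection.* Scan the candidates once, in a fixed order, starting with $\ell=L$. Accept $w$ if both $d_w(g_v)$ and $d_v(g_w)$ exceed $8t_\ell$ for every previously accepted $v$. When $s_\ell$ candidates have been accepted in total, call this set $W_\ell$ and decrease $\ell$. Stop once $W_0$ is defined.

Each test examines new entries, and succeeds with conditional probability at least $(1-8\beta t_\ell)^{2s_\ell}=e^{-O(K)}$. Since $s_0=ne^{-\lambda+O(L)}$, the scan is completed with high probability by Lemma 2.1. As $t_\ell$ increases with $\ell$, we obtain the disutility bounds in (a).

At the moment when $w$ is accepted, the entries for $g_w$ are unexposed. Hence, for every $x$,
$$\mathbb E\big[\#\{(i,w):w\text{ is accepted},\ i\ne w,\ d_i(g_w)\le x\}\big]\le\beta xns_0. \tag{3}$$

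*Pruning.* Now condition on the outcomes of all tests. A rejection concerns only entries that involve the rejected candidate. Therefore the entries $d_i(g_w)$, where $w$ is accepted and $i\neq w$ is accepted or empty-handed, are still unexposed.

The two kinds of degree in (b) are bounded by sums of independent indicators with means at most $4\beta\lambda^4$ and $4\beta2^L\lambda^4$. By Lemma 2.1, the expected number of vertices that violate a degree bound is at most $s_0(L+2)e^{-\lambda^5}=o(s)$. The expected number of directed cycles in $G_L$ with at most $\lambda$ vertices is at most $\lambda(2\beta2^L\lambda^4)^\lambda=n^{o(1)}$. Delete the violating vertices, and one vertex from each such cycle, from all the sets $W_\ell$. With high probability, this removes $o(s)$ vertices, which proves (a) and (b).

*The remaining agents.* Each empty-handed agent independently has $d_i(g_w)>2t_0$ for all accepted $w$, with probability at least $e^{-O(K)}$. With high probability, there are at least $\lceil\lambda^4s_0\rceil$ such agents. Let $N_3$ consist of the first $\lceil\lambda^4s_0\rceil$ of them. Their entries remain unexposed, so they contribute $O(\lambda^6s_0)$ pairs to (d) in expectation.

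Let $N_1$ consist of the agents $i\notin W$ with $d_i(g_w)\le\kappa$ for some $w\in W$. This set is disjoint from $N_3$. Let $N_2$ contain everyone else outside $W$. By (3), the expected size of $N_1$ is at most $\beta n/\lambda$, and $N_1$ contributes $O(\lambda^2s_0)$ pairs to (d) in expectation. Markov's inequality and the definition of a candidate now give (c) and (d). ∎

Call an agent in $W$ *alive* if she is unfinished. Surplus chores will go only to $N_2$, so an alive agent $w$ holds exactly the chore $g_w$.

**Surplus rule.** Let $S$ be the set of chores held by the currently alive agents. Give a surplus chore $j$ to an agent $i\in N_2$ who has no surplus chore yet and satisfies
$$d_i(j)\le\min\{b_i(S),\zeta\}-\kappa.$$
If there is no such agent, the assignment is *forced*: give $j$ to the agent in $N_2$ with the least disutility for it, and *mark* that agent. With high probability, all forced assignments have disutility at most $\zeta$.

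The next lemma is where the term $n/\log n$ enters. Let $s^*=\lceil(1+\epsilon/8)s\rceil$.

**Lemma 4.5.** *With high probability, the chores of Phase 1 have the following property. Whenever at most $3n/\log n$ chores have been declared surplus, the conditional probability that the next chore causes a forced assignment is at most $e^{-n/(2s_0)}$. If, in addition, at most $s^*$ agents are alive, this probability is at most $n^{-1-\epsilon/8}$.*

*Proof.* Let $a$ be a large constant and let $\sigma\in\{s_0,s^*\}$. For a fixed set $S'$ of $\sigma$ chores from Phase 1, the variables $Y_i=\min\{\sigma F(b_i(S')),a\}$ are independent, with mean
$$\int_0^a(1-y/\sigma)^\sigma\,dy=1-e^{-a}+o(1).$$
By Lemma 2.1, $\sum_iY_i\ge(1-2e^{-a})n$ with probability $1-e^{-\Omega(n)}$. Thus, with high probability, this holds for all $e^{o(n)}$ choices of $S'$.

If the current set $S$ has size at most $\sigma$, extend it to such a set $S'$. We have $\sigma F(\zeta)\to\infty$ and $\sigma\kappa\le1/\lambda$. So agent $i$ satisfies the inequality in the surplus rule with probability at least $(Y_i-\beta/\lambda)/\sigma$. All but $o(n)$ agents belong to $N_2$ and have no surplus chore, and each $Y_i$ is at most $a$. Hence the probability that none of these agents qualifies is at most
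$$\exp\big(-(1-2e^{-a}-o(1))\,n/\sigma\big).$$
Since $n/s^*\ge(1+\epsilon/4)\log n$, both claims follow for large enough $a$. ∎

From now on, we condition on an outcome of Phase 1 that satisfies Lemmas 4.4 and 4.5.

### 4.3 Completing the Allocation

**Phase 2.** Go through the following table in order, running each row twice. The participants are the unfinished members of the indicated set.

| Row | Participants | Threshold | Length | Backup | Backup threshold |
|---|---|---|---|---|---|
| 1 | $N_1$ | $K/(2n)$ | $n/10$ | $N_2$ | $\kappa/3$ |
| 2 | $N_1$ | $\lambda^2/n$ | $n/10$ | $N_2$ | $\kappa/3$ |
| 3 | $N_2$ | $\kappa/3$ | $\lambda^3s_0$ | $N_3$ | $t_0$ |
| 4 | $N_3$ | $t_0$ | $s_0/100$ | $W_0\setminus W_1$ | $t_0$ |
| 5 | $N_3$ | $\lambda^2/s_0$ | $s_0/100$ | $W_0\setminus W_1$ | $t_0$ |

Afterwards, mark every agent $i\notin W$ who is unfinished or has $c_i>\lambda^2/n$.

We next identify the singletons that must be eliminated. An agent $w\in W$ is a *root* if

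- $g_w$ is cheap for some marked agent, or
- at the end of Phase 2, some unmarked $i\in N_1\cup N_3$ has $d_i(A_i)>d_i(g_w)$.

Later forced assignments may create further roots. Each root is initially *open*.

Let $\Gamma$ be the undirected graph on $W$ that joins distinct $v,w$ if $g_w$ is cheap for $v$ or $g_v$ is cheap for $w$. The *cluster* of an alive agent is her connected component in the subgraph of $\Gamma$ induced by the alive agents. The cluster of a finished agent is empty. Clusters can only shrink over time.

For each $\ell\in\{1,\dots,L\}$, we give lengths to the edges of $\Gamma$. Let $\omega(w)=6\log\lambda$ if $w\in W_\ell$, and $\omega(w)=L$ otherwise. An edge between $G_\ell$-neighbors $v,w$ is *short* and has length $\omega(v)+\omega(w)\in[2,2L]$. Every other edge has length $8\lambda$. Let $B_\ell(v,r)$ be the set of vertices within distance $r$ of $v$.

Since $G_\ell\subseteq G_L$, Lemmas 4.1(a) and 4.4(b) show that the sum of $e^{-\text{length}}$ over the edges at any vertex is at most
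$$\lambda^5\lambda^{-6}+2^L\lambda^5e^{-L}+2\Delta e^{-8\lambda}\le\tfrac12.$$
Consequently,
$$\sum_{\text{paths }\pi\text{ from }v}e^{-\text{length}(\pi)}\le2\qquad\text{and}\qquad|B_\ell(v,r)|\le2e^r. \tag{4}$$

**Phase 3.** Every alive agent is either *fresh* or *stale*, and initially all of them are fresh. There are $L$ stages with $H$ epochs each. Number the epochs $z=1,\dots,LH$ across all stages, and let
$$r_z=\max\{\sqrt\lambda,\ 2^{z-LH}\log n\}.$$
Then $r_1=\sqrt\lambda$, $r_{LH}=\log n$, and $r_{z+1}\le2r_z$.

In stage $\ell<L$, the backup agents are the fresh agents in $W_\ell\setminus W_{\ell+1}$, with threshold $t_\ell$. In stage $L$, there is no backup. Stage $\ell=1,\dots,L$ proceeds as follows.

1. Run an *opening round* with threshold $t_\ell$ and length $\lambda^{-0.1}s_\ell$. Its participants are the fresh agents who lie outside $W_\ell$ or are $G_L$-neighbors of a stale agent. Those who fail become stale.
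2. For each of the $H$ epochs $z$ of this stage, do the following.
   - Let $U$ be the union of the balls $B_\ell(v,r_z)$ over all open roots $v$. We say that these roots are *used* in the epoch.
   - Run a *weak round* with threshold $t_\ell$ and length $\lambda^{-0.8}s_\ell$. Its participants are the fresh agents in $U$.
   - Run $\lceil\lambda\rceil$ *strong rounds* with threshold $u_\ell$ and length $\lambda^{-2}s_\ell$. The participants of each are the alive agents in $U$ who, at its start, have no alive out-neighbor in $G_\ell$.
   - *Close* each used root $v$ whose cluster is contained in $B_\ell(v,r_z/2)$.

After the opening round of stage $\ell$, every fresh agent belongs to $W_\ell$. The weights from Lemma 4.2 for opening, weak, and strong rounds are, respectively,
$$e^{-\alpha\lambda^{0.8}/2},\qquad e^{-\alpha\lambda^{0.1}/2},\qquad e^{-\alpha\lambda^2/2}. \tag{5}$$

**Phase 4.** Let $Z$ be the union of the clusters of all roots at the end of Phase 3. Run two rounds with threshold $\log^4n/n$, length $n/\log^2n$, and no backup. The participants are the unfinished agents in $(N\setminus W)\cup Z$. Declare all subsequent chores surplus.

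Call an agent in $W$ *disturbed* once she or one of her $G_L$-neighbors has become stale, or once she has belonged to some set $U$. Besides the abort condition of Section 4.1, the algorithm aborts in the following situations.

- **(A1)** Before the last round ends, the number of surplus chores or the number of disturbed agents exceeds $\epsilon s/8$.
- **(A2)** A root is open at the end of Phase 3, or a participant fails in Phase 4.
- **(A3)** A forced assignment occurs after the opening round of stage $L$.

With ties broken by index, the algorithm is deterministic. It is online, runs in polynomial time, and does not need to know $\mathcal D$.

### 4.4 Analysis

We first show that a root is unlikely to stay open.

**Lemma 4.6.** *For every $v\in W$ and every epoch $z$, the probability that $v$ is used in epoch $z$ and is still open when the epoch is completed is at most $e^{-5r_z}$.*

*Proof.* Let $\ell$ be the current stage, and write $r=r_z$ and $B=B_\ell$. Let $\mu=\lambda^{0.05}$ and $x=\min\{r/100,\lambda\}$. Note that $x\ge2L$.

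Call a round *relevant* to $w\in W$ if it is an opening round of one of the stages $1,\dots,\ell$, or if $w\in W_\ell$ and it is the weak round of epoch $z$. An agent in $U$ who is alive after this weak round has failed a relevant round. By (5), the weights of the rounds relevant to $w$ sum to at most $e^{-\mu\omega(w)}$.

A *witness at $w$* is a set of agent–round pairs of one of two types:

- (i) the vertices of a path of short edges that starts at $w$ and has length in $[x,2x]$, each paired with a round relevant to it;
- (ii) a single agent in $B(w,x)$, paired with a strong round of epoch $z$.

A witness *occurs* if all its pairs are failures, and its weight is the product of their weights. All its agents lie in $B(w,2x)$. The collection of witnesses depends only on Phase 1.

Along a path of short edges, the values of $\omega$ sum to at least half the length of the path. By (4) and (5), the total weight of the witnesses at $w$ is therefore at most
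$$2e^{-(\mu/2-1)x}+2e^x\lceil\lambda\rceil e^{-\alpha\lambda^2/2}\le e^{-\mu x/3}. \tag{6}$$

We claim that *if $B(w,2x)\subseteq U$ and $w$ is alive at the end of the epoch, then some witness at $w$ occurs.* Let $D$ be the subgraph of $G_\ell$ induced by the vertices that, just after the weak round, are reachable from $w$ along directed paths of alive agents.

If $D$ has a directed path from $w$ of length at least $x$, then some initial segment of it has length in $[x,2x]$. This segment lies in $U$, so a witness of type (i) occurs.

Otherwise, $D$ lies in $B(w,x)$, and every directed path from $w$ in $D$ has at most $\lambda$ vertices. The vertices of any directed cycle in $D$ lie on one such path, so $D$ is acyclic by Lemma 4.4(b). Every directed path in $D$ then extends backwards to $w$, and so has at most $\lambda$ vertices. Suppose that no vertex of $D$ fails a strong round of this epoch. Then each strong round finishes all sinks of the alive part of $D$, and $w$ is finished after $\lceil\lambda\rceil$ of them. This is a contradiction, so a witness of type (ii) occurs. The claim follows.

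Now suppose that $v$ is used and stays open. Then $B(v,r)\subseteq U$, and the cluster of $v$ is not contained in $B(v,r/2)$. We consider two cases.

- *Case I: $r\le100\lambda$.* Since $v$ is alive, a witness at $v$ occurs. By Lemma 4.2 and (6), this has probability at most $e^{-\mu r/300}$.

- *Case II: $r>100\lambda$.* Here $x=\lambda$. Take a path of alive agents in $\Gamma$ that starts at $v$ and stops at its first vertex outside $B(v,r/2)$. Every vertex $w$ on it satisfies $B(w,2\lambda)\subseteq B(v,r/2+10\lambda)\subseteq U$.

  Let $v_1=v$. Given $v_a$, find the last vertex of the path within distance $4\lambda$ of $v_a$. Let $v_{a+1}$ be its successor, and stop if it has none. The chosen vertices have pairwise distances greater than $4\lambda$, and consecutive ones have distance at most $12\lambda$. Since the path ends outside $B(v,r/2)$, at least $p=\lceil r/(24\lambda)\rceil$ vertices are chosen.

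  Witnesses occur at each of $v_1,\dots,v_p$, and they involve disjoint sets of agents. By (4), there are at most $(2e^{12\lambda})^p$ possible sequences. Lemma 4.2 and (6) bound the probability by
  $$\big(2e^{12\lambda-\mu\lambda/3}\big)^p\le e^{-\mu r/100}.$$

Since $\mu\to\infty$, both bounds are at most $e^{-5r}$. ∎

Next, we show that the algorithm loses few chores and few singletons.

**Lemma 4.7.** *With high probability, the algorithm does not abort.*

*Proof.* By Lemma 4.1, it suffices to consider (A1)–(A3). Because of (A1), at most $3n$ chores arrive before the last round ends or the algorithm aborts.

*Surplus chores.* Irregular chores contribute $o(s)$ with high probability by Lemma 4.1(c). The total length of the rounds in stage $\ell$ is $O(\lambda^{-0.1}s_\ell)$. Hence the rounds without backup, namely those of stage $L$ and Phase 4, have $o(s)$ passes. Any other surplus chore in a round is one that no unfinished backup agent accepts.

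In rows 1–3 of Phase 2, the lengths ensure that at least half of the backup agents remain unfinished. Their number times the backup threshold is $\Omega(\lambda^2)$. These rows therefore contribute at most $3ne^{-\Omega(\lambda^2)}=o(s)$ in expectation.

In rows 4–5, at least $s_0/4$ backup agents remain unfinished. In stage $\ell<L$, at least $s_\ell/4$ backup agents remain fresh. Indeed, $|W_\ell\setminus W_{\ell+1}|\ge s_\ell/2-o(s)$, and an undisturbed member of this set stays fresh through stage $\ell$ unless she takes a chore passed in that stage. In all these rounds, an arriving chore is thus accepted by no backup agent with conditional probability $e^{-\Omega(K)}$.

These rounds handle $O(\lambda^4s_0)$ chores in total, because their non-surplus chores go to $N_3\cup W$. Their expected contribution is $O(\lambda^4s_0)e^{-\Omega(K)}=o(s)$.

*Disturbed agents.* By (5) and Lemma 4.4(b), the expected number of agents who become stale or have a neighbor who does is at most
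$$s_0Le^{-\alpha\lambda^{0.8}/2}(1+2^L\lambda^5)=o(s).$$
It remains to bound the total size of the sets $U$. We divide the uses of roots into three kinds.

First, consider the first uses of roots that are not due to forced assignments. An agent outside $W$ who is unfinished after Phase 2 has failed a round in row 2, 3, or 5. Hence the marking step at the end of Phase 2 marks $ne^{-\Omega(\lambda^2)}$ agents in expectation. Each of them creates at most $\Delta$ roots.

An unmarked agent has disutility at most $2\lambda^2/n$ if she is in $N_1$, and at most $2\lambda^2/s_0$ if she is in $N_3$. She can therefore create a root only through a pair counted in Lemma 4.4(d). By Lemma 4.4(c), she must also have failed a round in row 1 or row 4, which has probability $e^{-\Omega(K)}$.

Altogether, there are $s_0e^{-\Omega(K)}$ such roots in expectation. They are first used with radius $\sqrt\lambda$, so by (4) they contribute $o(s)$.

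Second, consider the first uses of roots due to forced assignments. By Lemma 4.5, the expected number of these roots is at most $3n\Delta e^{-n/(2s_0)}$, where $n/s_0\ge2^{-L}\log n$. By (A3), each is first used no later than the first epoch of stage $L$. The radius is then at most
$$\max\{\sqrt\lambda,\ 2^{1-H}\log n\}=o(2^{-L}\log n).$$
The expected contribution is $n\exp(-\Omega(2^{-L}\log n))=o(s)$.

Third, consider repeated uses. By Lemma 4.6 and (4), their expected contribution is at most
$$\sum_{z<LH}s_0e^{-5r_z}\cdot2e^{2r_z}\le2LHs_0e^{-3\sqrt\lambda}=o(s).$$

Markov's inequality now shows that (A1) has probability $o(1)$.

*Condition (A2).* A root that is open at the end of Phase 3 was used in the last epoch, where the radius is $\log n$. By Lemma 4.6, such a root exists with probability at most $n^{-4}$. By Lemma 4.2, a failure in Phase 4 has probability at most $2ne^{-\alpha(\log n)^2/2}$.

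*Condition (A3).* After the opening round of stage $L$, every alive agent is stale or belongs to $W_L$. So at most $s+\epsilon s/8\le s^*$ agents are alive. Until the rounds end, there are at most $\epsilon s/8$ surplus chores. Afterwards, all agents outside $W$ are finished, so up to chore $m$ there are at most $m-2n+s^*\le3n/\log n$ surplus chores. By Lemma 4.5, (A3) has probability at most $3n\cdot n^{-1-\epsilon/8}=o(1)$. ∎

We can now complete the proof.

*Proof of Theorem 1.1.* Larger values of $m$ were handled by Theorem 2.3 and in Section 4.1, so assume that $m\le2n+n/\log n$. With high probability, the algorithm does not abort and Lemma 4.3 applies. Assume that this is the case.

We first check that there are enough chores. The cluster of a closed root is contained in some set $U$, so every member of $Z$ is disturbed. An undisturbed member of $W_L$ is therefore never a participant or a backup agent, and she stays alive. Hence, when the last round ends, the number of chores used is at most
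$$2n-\Big(|W_L|-\frac{\epsilon s}8\Big)+\frac{\epsilon s}8\le2n-\Big(1-\frac\epsilon4-o(1)\Big)s\le2n-(1-\epsilon)\frac n{\log n}\le m.$$

In the final allocation, every agent is finished or alive, and nobody envies a finished agent by Lemma 4.3. Let $w$ be alive at the end. Since all members of $Z$ are finished, $w\notin Z$, and in particular $w$ is not a root. We show that no agent $i\ne w$ envies $w$.

- *Case I: $i$ is marked or $i\in Z$.* If $g_w$ were cheap for $i$, then $w$ would be a root or a member of $Z$. Thus $d_i(g_w)>\theta>d_i(A_i)$.

- *Case II: $i\in N_1\cup N_3$ is unmarked.* Her bundle has not changed since Phase 2. As $w$ is not a root, $d_i(A_i)\le d_i(g_w)$.

- *Case III: $i\in N_2$ is unmarked.* Her non-surplus chores have total disutility at most $\kappa<d_i(g_w)$. She has at most one surplus chore. Since $w$ was alive when it was assigned, its disutility is at most $d_i(g_w)-\kappa$.

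- *Case IV: $i\in W\setminus Z$.* If $i$ is alive or was finished in Phase 2, then $d_i(A_i)\le2t_0<d_i(g_w)$ by Lemma 4.4(a). If she was served in a strong round of stage $\ell$, then $w$ is not her out-neighbor in $G_\ell$, and so $d_i(A_i)\le2u_\ell<d_i(g_w)$.

  Otherwise, $i$ received her second chore in some stage $\ell$ while she was fresh, at disutility at most $t_\ell$. Then $d_i(A_i)\le2t_\ell$ and $i\in W_{\ell-1}$. Let $\ell'=\max\{\ell-2,0\}$. If $w\in W_{\ell'}$, then $d_i(g_w)>8t_{\ell'}\ge2t_\ell$.

  If $w\notin W_{\ell'}$, then $\ell\ge3$ and $w$ was already stale in stage $\ell-2$. None of her $G_L$-neighbors remained fresh after the opening round of stage $\ell-1$. Thus $i$ is not one of them, and $d_i(g_w)>2u_L\ge2t_\ell$.

These cases cover all agents, so the allocation is envy-free. ∎

## 5 Discussion

We have shown that, for PDF-bounded disutilities, online envy-freeness has a sharp threshold at $m=2n-(1+o(1))n/\log n$. An online algorithm can thus improve on the condition $m\ge2n$ of Manurangsi and Suksompong [2025], but only in the second-order term. For any non-atomic distribution, improving the factor $2$ is impossible with a sublinear buffer.

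The offline threshold remains open, as does the precise trade-off between the size of the buffer and the number of chores. In addition, our algorithm separates different powers of $\log\log n$, so near the threshold its guarantee takes effect only for very large $n$. It would be useful to have a simpler rule that attains the same threshold, and to know the width of the transition window.
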